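# Disorder Inequality: The Price of a Smaller Index

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Goyal, Lifshits and Schütze showed that if $n$ database points and a query satisfy their disorder inequality with constant $D$, then the exact nearest neighbor can be found with $\tilde O(D)$ similarity evaluations and an index of $\tilde O(nD)$ bits. Here the tilde hides powers of $\log n$. We ask how much of this index can be saved by searching more slowly. All our results concern bounded-error search, and the lower bounds assume $n\ge D^3$.

For a small constant $c$, every algorithm that makes $Q\le cD^2$ evaluations needs $\Omega(nD\log(D^2/Q))$ bits. This holds even if it sees numerical similarities and may probe the database during the search. A matching algorithm shows that the optimum is $\Theta(nD\log D)$ bits for all $Q$ from order $D\log n\log\log n$ up to $D^{2-\varepsilon}$.

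For algorithms whose search evaluates only similarities to the query, we find the rest of the tradeoff up to $Q=cD^3$: it is $\tilde\Theta(n\min\{D,D^3/Q\})$ bits. If the three companion disorder inequalities are assumed too, the tradeoff for these algorithms becomes a jump from $\tilde\Theta(nD)$ to $\tilde O(n)$ at $Q=\tilde\Theta(D^2)$.

**Keywords:** nearest neighbor search, disorder inequality, combinatorial algorithms, time–space tradeoff, lower bounds

## 1. INTRODUCTION

### Challenge.

The combinatorial framework of [5] replaces the triangle inequality by a condition on positions in sorted lists:

$$\mathrm{rank}_y(x)\le D\,(\mathrm{rank}_z(x)+\mathrm{rank}_z(y)).\tag{1}$$

Under this condition the Arwalk algorithm of [5] answers a query in time $O(D\log n\log\log n)$ with constant error probability. Its navigation array holds $O(nD\log n\log\log n)$ pointers. Since $D$ grows exponentially with the dimension of the data, a factor of $D$ per stored point is a serious cost.

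The factor can be avoided. Assuming (1) and three variants of it, Tschopp et al. [13, 14] store only $\tilde O(n)$ bits, but their search takes $\tilde O(D^3)$ comparisons. Can we have the time of the first algorithm and the space of the second? If not, what lies between them?

### Counting approach.

An index may be any string of bits, and the search may recompute whatever the index omits. To handle both difficulties we hide random permutations in the database. Each entry of a permutation defines a query. The queries come in groups of about $D$ that look identical until the search touches the answer. A correct search must therefore be able to list many hidden entries at once. If it does so faster than guessing allows, the index must describe those entries.

The main work is to keep the permutations hidden while obeying (1), which forces many other points to give hints about the answer.

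### Results.

Let $Q$ be the number of similarity evaluations per query. We call a search *direct* if every evaluation involves the query point, as in Arwalk. Below, $c>0$ is a small absolute constant, the error probability is at most $1/3$, and the lower bounds assume $n\ge D^3$.

Our first result is that any search with $Q\le cD^2$, direct or not, needs $\Omega(nD\log(D^2/Q))$ bits (Theorem 1). So the factor $D$ in the space of Arwalk survives a slowdown by almost a factor of $D$.

Our algorithm Thinwalk keeps the query time of Arwalk and uses $O(nD\log D+n\log n)$ bits (Theorem 3). This is optimal up to a constant factor whenever $Q$ lies between its query time and $D^{2-\varepsilon}$, for fixed $\varepsilon>0$.

The exponent 2 in Theorem 1 is best possible. For $2\le k\le D$, our algorithm Cellwalk uses $\tilde O(nD/k)$ bits and $\tilde O(D^2k)$ evaluations (Theorem 4). A direct search with $Q\le cD^3$ needs $\Omega(n\min\{D,D^3/Q\})$ bits (Theorem 2). Together these determine the tradeoff for direct search in this range, up to logarithms.

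Finally, the exact form of the inequality matters. Under (1) alone, direct search reaches $\tilde O(n)$ bits only at $Q=\tilde\Theta(D^3)$. Under all four variants listed in [5], it does so at $Q=\tilde\Theta(D^2)$ (Theorem 5). This lowers the exponent 3 of [13, 14] to the optimal one for direct search.

### Outline.

Section 2 fixes the model. Section 3 contains the lower bounds and Section 4 the algorithms. Section 5 treats the four inequalities together. We close with earlier work and open questions.

## 2. SEARCH SCHEMES AND DISORDER INEQUALITY

The database $S$ consists of $n$ points with fixed names. A similarity function $\sigma$ is defined on $S\cup\{q\}$, where $q$ is the query. No point is equally similar to two others. Logarithms are binary, and $D\ge2$ is an integer.

DEFINITION 1. *(rank, disorder) For $x,y\in S\cup\{q\}$ put $\mathrm{rank}_x(x)=0$ and, if $y\ne x$,*

$$\mathrm{rank}_x(y)=1+|\{w\in S\setminus\{x\}:\sigma(x,w)>\sigma(x,y)\}|.$$

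*The instance has* disorder at most $D$ *if (1) holds for all $x,y,z\in S\cup\{q\}$. It has* strong disorder at most $D$ *if (1) also holds after reversing either or both of the ranks on its right side.*

As in [5], ranks between database points do not count $q$. Counting it would change $D$ by at most a factor of 2. Strong disorder is assumed only in Section 5.

Write $B_x(t)=\{y\in S:\mathrm{rank}_x(y)\le t\}$. Taking $z=x$ in (1) gives $\mathrm{rank}_y(x)\le D\,\mathrm{rank}_x(y)$.

DEFINITION 2. *(scheme) An $(s,Q)$-scheme for parameters $n,D$ has two parts. The preprocessing sees $\sigma$ on $S$ and writes an index of $s$ bits. The search reads the index, adaptively evaluates $\sigma$ on at most $Q$ pairs from $S\cup\{q\}$, and outputs a point. On every instance of disorder at most $D$, the output must be the nearest neighbor of $q$ with probability at least $2/3$. The scheme is* direct *if every evaluated pair contains $q$.*

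In the lower bounds we allow unlimited computation and a free random string shared by the two parts. Our algorithms need neither. They preprocess the sorted lists in polynomial time, and their searches only ask which of two points is more similar to $q$.

## 3. LOWER BOUNDS ON THE SIZE OF THE INDEX

### 3.1 Common tools

Let $m$ be the largest power of two with $10m\le D$. Our theorems assume at least that $1\le Q\le cD^3$, so by choosing $c$ small we may take $m$ as large as we like.

We describe an instance by a symmetric dissimilarity $d$. To remove ties we add tiny distinct numbers to its values, one for each unordered pair. These numbers are fixed in advance and carry no information. Then $\sigma=-d$. Rescaling into $[1,2]$ would even turn each example into a metric space.

Put $[u]=\{0,\dots,u-1\}$. For $u$ a power of two and $i,j\in[u]$, let $\tau(i,j)$ be the size of the smallest dyadic interval containing both, so that $\tau(i,i)=1$. We use three properties:

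- $\tau(i,j)\le\max\{\tau(i,l),\tau(l,j)\}$.
- For a power of two $\theta\le u$, exactly $\theta$ values of $j$ have $\tau(i,j)\le\theta$.
- If $[u]$ is sorted by $\tau(i,\cdot)$, each of the first $t$ elements $j$ has $\tau(i,j)<2t$.

Our databases consist of copies of a *gadget* of $g\le3m^3$ points, with the query placed in one copy.

LEMMA 1. *Let $n\ge D^3$. Gadgets of disorder at most $D$ can be assembled into an $n$-point instance of disorder at most $D$, with at least $n/2$ points inside gadgets. All the added dissimilarities are fixed once we know which gadget holds $q$. The same is true for strong disorder.*

PROOF. Take $\lfloor n/g\rfloor-1$ gadgets. The remaining points, between $g$ and $2g\le n/2$ of them, form one more part. Place them at consecutive integers on a line, which has strong disorder at most 2.

Number the parts, and give points in parts $i\ne i'$ the dissimilarity $\Lambda+|i-i'|$, where $\Lambda$ exceeds all values inside parts. Both ranks of such a pair lie between $g|i-i'|$ and $6g|i-i'|$. Ranks inside a part are unchanged.

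Suppose $x,y,z$ are not all in one part. Let $\Delta\ge1$ be the larger of the distances from the part of $z$ to the parts of $x$ and $y$. Then $\mathrm{rank}_y(x)\le12g\Delta$, while the right side of each of the four inequalities is at least $Dg\Delta$. □

Call a map *balanced* if all its values have equally many preimages. A *test* asks whether a given map takes a given value at a given argument.

LEMMA 2. *Consider independent, uniformly random balanced maps, each onto a set of size $w$. Fix $2^s$ deterministic adaptive procedures, each making at most $T$ tests. The probability that one of them gets positive answers to $K$ different tests is at most*

$$2^s\left(\frac{e^2T}{wK}\right)^K.$$

PROOF. Fix a procedure, which we may assume never repeats a test. There are at most $\binom TK\le(eT/K)^K$ choices for the times of its first $K$ positive answers. Such a choice fixes all answers up to the last of these times, and hence fixes the $K$ positive tests.

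Suppose $a$ of these tests concern one map, whose domain has size $M$. If two of them share an argument, they cannot both be positive. Otherwise all are positive with probability at most

$$\frac{(M/w)^a}{M(M-1)\cdots(M-a+1)}\le(e/w)^a,$$

since the denominator is at least $(M!)^{a/M}\ge(M/e)^a$. Multiply over the maps, then sum over the choices and the procedures. □

All our gadgets have the following shape. Some points, called *candidates*, are arranged in *rows*. There is also a set of *colors*. For each row and color $b$ there is a *secret*: a uniformly random bijection $p\mapsto f(p,b)$ from the candidates of the row to an interval $[u]$. All secrets are independent.

Each pair $(p,b)$ defines a query whose nearest neighbor is $p$. The queries are divided into *views* of $m$ queries each. A view $v$ has a function $d_v$ on $S$, and for each of its queries $(p,b)$, the function $d(q,\cdot)$ equals $d_v$ everywhere except at $p$. Let $V$ be the total number of views.

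The *dry run* of $v$ executes the search with the true index and database, but with $d_v$ in place of $d(q,\cdot)$. It *visits* a point if it outputs that point or evaluates its similarity with $q$.

LEMMA 3. *The random string of a scheme can be fixed so that the following holds with probability at least $1/3$ over the secrets. For at least $Vm/2$ queries $(p,b)$, the dry run of their view visits $p$.*

PROOF. Fix the string so that the success probability, over the secrets and a uniformly random query, is at least $2/3$. Then with probability at least $1/3$, at least half of the queries are answered correctly. The real run on $(p,b)$ coincides with the dry run until it evaluates the pair $\{q,p\}$. So if the real run is correct, the dry run evaluates this pair or outputs $p$. □

### 3.2 Arbitrary schemes

THEOREM 1. *There is a constant $c>0$ such that for $n\ge D^3$ and $1\le Q\le cD^2$, every $(s,Q)$-scheme has*

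$$s=\Omega\big(nD\log(D^2/Q)\big).$$

PROOF. The gadget has $m$ *columns*, numbered by $[m]$, and $m$ colors. Each column contains $m$ rows of $m$ candidates. It also contains one *landmark* for each pair $(b,j)$ of a color and a number $j\in[m]$. Thus $g=2m^3$.

The $m$ landmarks labelled $(b,j)$, one per column, form a *line*. Candidate $p$ is *attached* to the line $(b,f(p,b))$ for every color $b$. For two points we write $\tau(x,y)$ for $\tau$ of their column numbers. The first applicable rule defines $d$:

| Pair $x,y$ | $d(x,y)$ |
|---|---|
| in one row, or on one line | $0$ |
| a candidate and a point of a line to which it is attached | $\tau(x,y)$ |
| two landmarks of one color | $2m$ |
| any other pair | $3m\,\tau(x,y)$ |

For the query $(p,b)$, let $\ell$ be the line $(b,f(p,b))$. We regard $q$ as lying in the column of $p$ and put

$$d(q,x)=\begin{cases}1/2&x=p,\\ \tau(q,x)&x\in\ell,\\ m+\tau(q,x)&x\text{ is another landmark of color }b,\\ 3m\,\tau(q,x)&\text{otherwise.}\end{cases}$$

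LEMMA 4. *This gadget with its query has disorder at most $8m$.*

PROOF. Let $\theta\le m$ be a power of two. Each $y\in S$ has exactly $m-1+m\theta$ other database points within dissimilarity $\theta$. Hence

$$m\theta/2\le\mathrm{rank}_y(x)\le m+m\theta\qquad\text{if }y\in S\text{ and }d(x,y)=\theta.\tag{2}$$

Every point, including $q$, has at most $2m^2$ database points within dissimilarity $2m$. A column has $2m^2$ points. Hence

$$\mathrm{rank}_y(x)\le2m^2\ \text{ if }d(x,y)\le2m,\qquad \mathrm{rank}_y(x)\le4m^2\tau(x,y)\ \text{ always}.\tag{3}$$

Let $t=\max\{\mathrm{rank}_z(x),\mathrm{rank}_z(y)\}$. We show that $\mathrm{rank}_y(x)\le8mt$. This is clear if $y\in\{x,z\}$ or $t\ge m^2$, so assume otherwise.

*Case $z\in S$ and $t<m$.* Both $x$ and $y$ lie in the row or line of $z$, so $\mathrm{rank}_y(x)<m$.

*Case $z\in S$ and $t\ge m$.* Both points are within dissimilarity $m$ of $z$. By (2), each of them either has $\tau(z,\cdot)\le2t/m$ or shares a line with $z$.

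- If both are of the first kind, then $\tau(x,y)\le2t/m$ and (3) gives $8mt$.
- Otherwise one of them lies on the line of $z$. The other lies on that line, or is attached to it, or is $q$, in which case the line is $\ell$. So $d(x,y)\le m$, and (3) gives $2m^2\le2mt$.

*Case $z=q$.* Each of $x,y$ is $q$, $p$ or a landmark of color $b$.

- If both lie in $\{q,p\}\cup\ell$, then $d(x,y)\le\min\{2t,m\}$, so the rank is at most $m+2mt$.
- Otherwise one of them is a landmark $w\notin\ell$. Then $t\ge m+2+(m-1)\lfloor\tau(q,w)/2\rfloor$, so $t>m$ and $\tau(q,w)\le2t/m$. If the other point is a landmark, the first bound in (3) gives $2mt$. If it is $p$ or $q$, the second gives $8mt$. □

Assemble the database by Lemma 1. A view consists of a gadget, a column and a line $(b,j)$. It has one query for each row of the column, and $d_v$ is obtained by deleting the first case in the definition of $d(q,\cdot)$. There are $V\ge n/4$ views.

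Given the index, we can simulate all dry runs using tests. An evaluation between database points depends on the secrets only if it concerns a candidate and a landmark, and then one test decides it. The function $d_v$ needs no tests.

In addition, whenever the run of a view with line $(b,j)$ visits a candidate $p$, we test whether $f(p,b)=j$. Altogether we make at most $T=V(Q+1)$ tests. By Lemma 3, with probability at least $1/3$ there are $K=Vm/2$ different positive ones.

Lemma 2, with one procedure for each possible index, gives

$$\frac13\le2^s\left(\frac{2e^2(Q+1)}{m^2}\right)^{Vm/2}.$$

For small $c$ the fraction is below 1, and therefore

$$s\ge\frac{nm}{8}\log\frac{m^2}{15(Q+1)}-2.$$

Since $m>D/20$, the theorem follows. □

### 3.3 Direct schemes

In the preceding gadget the answer can be found by scanning one column. For larger $Q$ we must hide it among more than $m^2$ candidates. Inequality (1) forces the first $m$ neighbors of the answer to be fairly similar to $q$, and this could give it away. We therefore fill these positions with *hubs*, each of which serves many candidates.

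THEOREM 2. *There is a constant $c>0$ such that for $n\ge D^3$ and $1\le Q\le cD^3$, every direct $(s,Q)$-scheme has*

$$s=\Omega\big(n\min\{D,\,D^3/Q\}\big).$$

PROOF. Let $k\ge1$ be the least power of two with $Q+1\le m^2k/2000$. Then $k=O(1+Q/D^2)$, and $k\le m$ if $c$ is small.

The gadget has $m$ rows of $mk$ candidates, $mk$ hubs, and $mk$ landmarks in each of $m/k$ colors. Every row, every color and the set of hubs are each numbered by *positions* in $[mk]$. We write $(b,j)$ for the landmark of color $b$ at position $j$. Hubs and landmarks are called *guides*. There are at most $2m^2$ guides, so $g\le3m^2k$.

We use three kinds of sets:

- A *district* consists of the $m$ hubs and $m^2$ candidates whose positions lie in one dyadic interval of size $m$.
- A *block* consists of the landmarks of one color whose positions lie in one dyadic interval of size $m$.
- A *class* is defined like a block, with size $k$. Its *members* are the $mk$ candidates $p$ for which $(b,f(p,b))$ is in the class, where $b$ is its color.

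Again the first applicable rule defines $d$:

| Pair | $d$ |
|---|---|
| two hubs of a district, or two landmarks of a block | $0$ |
| a candidate and a hub of one district, at positions $i,j$ | $\tau(i,j)/(2m)$ |
| a candidate $p$ and a landmark $(b,j)$ | $\tau(f(p,b),j)$ |
| two guides | $m+2$ |
| a candidate and a hub | $2mk$ |
| two candidates of a district, or two members of a class | $3mk$ |
| two candidates | $4mk$ |

For the query $(p,b)$, let $j=f(p,b)$ and let $J$ be the class of $(b,j)$. Put

$$d(q,x)=\begin{cases}3/4&x=p,\\ \tau(j,j')&x=(b,j')\text{ is in the block of }(b,j),\\ m+1&x\text{ is another member of }J,\\ m+2&x\text{ is another guide},\\ 2mk&\text{otherwise.}\end{cases}$$

LEMMA 5. *This gadget with its query has disorder at most $4m$.*

PROOF. Call a pair *close* if its dissimilarity is at most $m+2$ or equals $3mk$. A guide, or $q$, has at most $m^2$ candidates within dissimilarity $m+2$. A candidate has at most $m^2+(m/k)\cdot mk=2m^2$ candidates within $3mk$. Adding the guides, we see that both ranks of a close pair are at most $4m^2$.

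Define $t$ as in Lemma 4. We show that $\mathrm{rank}_y(x)\le4mt$. We may assume $y\notin\{x,z\}$ and $t<mk$. When $t\ge m$, it is enough to show that $x,y$ are close.

*Case $z$ is a guide.*

- If $t<m$, then $d(x,y)=0$ and the rank is below $m$.
- If $t\ge m$ and $z$ is a hub, then $x,y$ lie in its district, so they are close.
- If $t\ge m$ and $z$ is a landmark, then $x,y$ are within dissimilarity $k$ of $z$. The points with this property are the block of $z$, the members of its class, and $q$ if that class is $J$. They are pairwise close.

*Case $z=q$.* Both points lie in the pairwise close set just described for $J$, which settles $t\ge m$. If $t<m$, each of them is $q$, $p$ or a landmark of the block with $\tau(j,j')<2t$. Then $d(x,y)\le\min\{2t,m\}$. As $y$ is $p$ or a landmark, the rank is at most $m+2mt$.

*Case $z$ is a candidate.* Its list starts with the $m$ hubs of its district, and all $m^2\ge mk$ landmarks are within dissimilarity $mk$. So each of $x,y$ is $z$, one of these hubs, a landmark or $q$. The last is possible only if $z$ is a member of $J$.

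- If $x,y$ are both hubs, the rank is below $m$.
- If $x=z$ and $y$ is a hub, their positions have $\tau<2t$. The rank is at most $m+m\tau\le3mt$.
- If $x=z$ and $y$ is a landmark, then $t>m$ and $d(x,y)<2t$. The rank is at most $2m^2+m\,d(x,y)\le4mt$.
- In all remaining cases $t>m$ and $x,y$ are close. □

Assemble the database by Lemma 1. The views correspond to the landmarks $(b,j)$ of all gadgets, so $V\ge n/(6k)$. The function $d_v$ gives all members of $J$ the value $m+1$.

We split each secret into two layers. The *class map* sends the candidates of the row to their classes, and is a uniformly random balanced map onto $m$ values. Given the class maps, the bijections between a class and its $k$ members in a row are uniform and independent. Since the scheme is direct, dry runs depend only on the index and the class maps.

Let $Y_v$ be the set of members of the class of $v$ that the dry run of $v$ visits. Call $v$ *rich* if $|Y_v|>mk/100$. By Lemma 3, one of the following two events has probability at least $1/6$.

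*(a) At least $V/4$ views are rich.* A class contains $k$ views, so there are $V/(4k)$ rich views in different classes. Mark them with $V$ extra bits. We simulate their dry runs, testing the class of every visited candidate. This takes $T=V(Q+1)/(4k)$ tests of the class maps and yields at least $K=\lceil Vm/400\rceil$ different positive answers. Here $e^2T/(mK)\le e^2/20<1/2$. Lemma 2 gives $1/6\le2^{s+V-K}$.

*(b) At least $Vm/4$ queries $(p,b)$ have a view $v$ that is not rich and satisfies $p\in Y_v$.* Condition on the class maps, so that the index determines all sets $Y_v$. For each view $v=(b,j)$ that is not rich and each $p\in Y_v$, test whether $f(p,b)=j$. These are $T\le Vmk/100$ tests of bijections onto $k$ values, and at least $K=Vm/4$ of them are positive. Here $e^2T/(kK)\le e^2/25<1/2$. Lemma 2, averaged over the class maps, gives $1/6\le2^{s-K}$.

In both cases $s\ge Vm/400-V-3=\Omega(nm/k)$, as required. □

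## 4. NEAREST NEIGHBOR SEARCH WITH A SMALL INDEX

Both algorithms use nested samples $S=W_0\supseteq W_1\supseteq\cdots$, where each point of $W_i$ enters $W_{i+1}$ independently with probability $1/2$. Let $p_i$ be the point of $W_i$ most similar to $q$. We compute the points $p_i$ for decreasing $i$, ending with the answer $p_0$.

### 4.1 Thinwalk algorithm

Let $r_i=\lceil2^i\ln(40(i+1)^2)\rceil$, and let $h$ be the largest $i$ with $r_i\le n$.

**Thinwalk algorithm**

*Preprocessing:*

- Store $W_h$.
- For $1\le i\le h$ and $x\in W_i$, store $N_i(x)=B_x(2Dr_i)\cap W_{i-1}$.

*Query processing:*

1. Let $x$ be the point of $W_h$ most similar to $q$.
2. For $i=h,\dots,1$, replace $x$ by the point of $N_i(x)$ most similar to $q$.
3. Return $x$.

THEOREM 3. *Thinwalk gives a direct scheme with the following resources.*

*Index: $O(nD\log D+n\log n)$ bits.*

*Evaluations: $O(D\log n\log\log n)$.*

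PROOF. The sample $W_i$ misses $B_q(r_i)$ with probability at most $1/(40(i+1)^2)$. These probabilities sum to less than $1/20$. If no sample misses, then $\mathrm{rank}_q(p_{i-1})\le\mathrm{rank}_q(p_i)\le r_i$. By (1), $p_{i-1}\in N_i(p_i)$, so the walk follows $p_h,\dots,p_0$.

Conditioned on $x\in W_i$, or on $p_i=x$, every other point lies in $W_{i-1}$ with probability at most $2^{1-i}$. Under either condition, $N_i(x)$ has expected size $O(D\log(i+2))$. Also $W_h$ has expected size $O(\log\log n)$. This bounds the expected cost of following $p_h,\dots,p_0$.

The expected number of pointers at level $i$ is $O(nD\,2^{-i}\log(i+2))$. This sums to $O(nD)$ over all levels, and to $O(n)$ over the levels with $2^i\ge D^2$. We store the latter pointers in full. Every other pointer $x\to p$ has $\mathrm{rank}_x(p)\le2Dr_i\le\rho$, where $\rho=8D^4$. The next lemma shortens these.

LEMMA 6. *With a shared table of $O(n\log n)$ bits, every pointer $x\to p$ with $\mathrm{rank}_x(p)\le\rho$ can be written in $O(\log D)$ bits.*

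PROOF. If $\rho\ge n$, ordinary names suffice. Otherwise take a maximal family of disjoint balls $B_y(\rho)$. It has at most $n/\rho$ members. Assign each point $x$ to a center $y$ whose ball meets $B_x(\rho)$. This partitions $S$ into groups. Say that $y'$ is *adjacent* to $y$ if $\mathrm{rank}_x(p)\le\rho$ for some $x$ assigned to $y$ and some $p$ assigned to $y'$.

Let $R(x,y)$ be the larger of the two ranks of a pair. By (1), $R(x,y)\le2D\max\{R(x,z),R(z,y)\}$. A pair with one rank at most $\rho$ has $R\le D\rho$. So the ends of a chain of at most eight such pairs have $R\le(2D)^3D\rho=\rho^2$.

It follows that the group of $y$ lies in $B_y(\rho^2)$. So does the ball of every adjacent center, since chains of six pairs reach all its points. These balls are disjoint, so $y$ has at most $\rho$ adjacent centers.

The table records the group of every point, the points of every group, and the adjacency lists. It has $O(n)$ entries. We write $p$ as the position of its center in the adjacency list for the group of $x$, followed by its position in its own group. □

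The starting addresses of the lists take $O(n\log n)$ further bits in expectation. Finally, we give up if the index or the search exceeds 20 times its expected bound. The total error probability is at most $3/20$. □

### 4.2 Cellwalk algorithm

To go below $nD$ bits we point to whole cells of points. A few sample points, called heavy, keep detailed lists. The others, called light, remember only large cells. The search will pick up the point it needs at a step from a heavy point to a light one.

Put $L=\lceil10\ln n\rceil$ and $R_i=2^iL$, and now let $h$ be the largest $i$ with $R_i<n$. By the Chernoff bound and a union bound, with probability $1-O(1/n)$ we have

$$1\le|B_x(t)\cap W_i|\le4t/2^i\quad\text{for all }x\in S\cup\{q\},\ i\le h,\ t\ge R_i.\tag{4}$$

We assume (4) from now on, and give up if a resource bound is exceeded. In particular $|W_i|\le4n/2^i$ and $|W_h|\le8L$. Let $a_i(p)$ be the point of $W_i$ of smallest rank with respect to $p$, so that $\mathrm{rank}_p(a_i(p))\le R_i$.

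Let $2\le k\le D$. Round $k$ and $D$ up to powers of two and put $\kappa=\log k$. If $n\le DkL$ we scan the database, so assume $\kappa+\log D\le h$. We need three notions:

- For $1\le j\le\kappa$, the *$j$-cell* with center $y$ is $\{p\in S:a_{j+\log D}(p)=y\}$. It is *large* if it has more than $Dk$ points, and *small* otherwise.
- Let $j\in\{i,i+1\}$. At level $i$, a point $x\in W_i$ *touches* a $j$-cell if some $p$ in the cell has $\mathrm{rank}_p(x)\le2DR_i$.
- At level $i$, a point $x\in W_i$ is *heavy* if $i\ge\kappa$, or if the large $(i+1)$-cells it touches contain more than $D^2k$ points in total. Otherwise it is *light*.

**Cellwalk algorithm**

*Preprocessing:*

- Store the samples and the contents of all cells. Then make a list for each $1\le i\le h$ and $x\in W_i$.
- If $x$ is heavy, list the points of $B_x(2DR_i)\cap W_{i-1}$. If also $i\le\kappa$, list the names of the small $i$-cells that $x$ touches.
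- If $x$ is light, list the names of the large $(i+1)$-cells that it touches.

*Query processing:*

1. Set $P=W_h$.
2. For $i=h,\dots,1$, let $x_i$ be the point of $P\cap W_i$ most similar to $q$. Add to $P$ the points on its level-$i$ list and the contents of the cells on that list.
3. Return the point $x_0$ of $P$ most similar to $q$.

THEOREM 4. *For $2\le k\le D$, Cellwalk gives a direct scheme with the following resources.*

*Index: $O((nD/k)\log^4n)$ bits.*

*Evaluations: $O(D^2k\log^2n)$.*

PROOF. Suppose $x\in W_i$ touches a $j$-cell with center $y$, through a point $p$. Both $x$ and $y$ lie in $B_p(2DR_i)$. By (1), both ranks of the pair $x,y$ are at most $4D^2R_i$. Now (4) gives two facts:

- (i) A point of $W_i$ touches at most $16DL$ of the $j$-cells.
- (ii) A $j$-cell is touched by at most $16D^2L$ points of $W_i$.

*Index.* Fix $i<\kappa$. By (ii), the total size of the touched $(i+1)$-cells, summed over $W_i$, is at most $16D^2Ln$. So at most $16Ln/k$ points are heavy at level $i$. The levels $i\ge\kappa$ contain at most $8n/k$ points altogether. By (4) and (i), each heavy list has $O(DL)$ entries.

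There are at most $n/(Dk)$ large $(i+1)$-cells. By (ii), the light lists of level $i$ have at most $16LnD/k$ entries in total. The samples and cells take $O(n\kappa)$ entries. In all we store $O(\kappa L^2nD/k)$ entries of $O(\log n)$ bits each.

*Evaluations.* A heavy point adds $O(DL\cdot Dk)$ points to $P$, and a light point adds at most $D^2k$. There are $O(\log n)$ levels.

*Correctness.* We prove $x_i=p_i$ by downward induction. The case $i=h$ is clear. Let $i<h$ and $p=p_i$. It is enough to show that some step $j>i$ adds $p$ to $P$.

For every $j>i$ we have $\mathrm{rank}_q(p)\le\mathrm{rank}_q(p_j)\le R_j$. So both ranks of the pair $p,p_j$ are at most $2DR_j$. Let $j>i$ be the smallest level at which $p_j$ is heavy. It exists because $h\ge\kappa$.

If $j=i+1$, then $p$ itself is on the list of $p_j$. Otherwise $p_{j-1}$ is light, and so $j\le\kappa$. Both $p_j$ and $p_{j-1}$ touch the $j$-cell of $p$. If this cell is small, step $j$ adds it. If it is large, step $j-1$ adds it. □

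### Discussion.

Let $n\ge D^3$, and let $Q$ be at least the query cost of Thinwalk. Theorems 1–4 give the following.

- If $Q\le D^{2-\varepsilon}$ for a fixed $\varepsilon>0$, the smallest index has $\Theta(nD\log D)$ bits. In this range $D\ge\log n$, so the term $n\log n$ is absorbed. Numerical similarities and evaluations inside the database save at most a constant factor.
- If $Q\le cD^3$, the smallest index of a direct scheme has $\tilde\Theta(n\min\{D,D^3/Q\})$ bits.

## 5. SETS WITH SMALL STRONG DISORDER

Under strong disorder the hubs of Section 3.3 no longer hide the answer, and the tradeoff changes shape.

THEOREM 5. *Consider schemes that need only be correct on instances of strong disorder at most $D$.*

*(a) There is a direct scheme with $O(n\log^2n)$ bits and $O(D^2\log^3n)$ evaluations.*

*(b) There is a constant $c>0$ such that for $n\ge D^3$ and $1\le Q\le cD^2$, every direct $(s,Q)$-scheme has $s=\Omega(nD\log(D^2/Q))$.*

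PROOF. (a) We use the notation of Section 4.2 and assume (4). Store $W_h$ and, for $1\le i\le h$ and $y\in W_i$, the set

$$C_i(y)=\{a_{i-1}(p):p\in S,\ a_i(p)=y\}.$$

These sets have at most $n$ entries per level. By (1), $C_i(y)\subseteq B_y(2DR_i)\cap W_{i-1}$, so $|C_i(y)|\le16DL$.

The search starts with $A_h=W_h$. It forms $A_{i-1}$ by keeping the $8DL$ points of $\bigcup_{y\in A_i}C_i(y)$ most similar to $q$, or all of them if there are fewer. It returns the best point of $A_0$. Each level costs $O(D^2L^2)$ evaluations.

Strong disorder gives

$$\mathrm{rank}_q(a_i(p_0))\le D\big(\mathrm{rank}_q(p_0)+\mathrm{rank}_{p_0}(a_i(p_0))\big)\le2DR_i.$$

By (4), $a_i(p_0)$ is among the $8DL$ points of $W_i$ most similar to $q$. By induction it belongs to $A_i$ for every $i$. Finally, $a_0(p_0)=p_0$.

(b) The gadget has $m$ rows. Each has $m$ hubs at positions $1,\dots,m$ and $m$ candidates at positions $m+1,\dots,2m$. There are $m$ colors, each with landmarks $(b,j)$ for $j\in[m]$. Thus $g=3m^2$.

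| Pair | $d$ |
|---|---|
| two points of a row, at positions $i,i'$ | $(i+i')/(8m)$ |
| two landmarks of one color | $0$ |
| a candidate $p$ and a landmark $(b,j)$ | $\tau(f(p,b),j)$ |
| any other pair | $3m$ |

For the query $(p,b)$, let $j=f(p,b)$ and put

$$d(q,x)=\begin{cases}1/2&x=p,\\ 1/2+\tau(j,j')/(4m)&x=(b,j'),\\ m+i&x\text{ is a hub at position }i,\\ 3m&\text{otherwise.}\end{cases}$$

Suppose that each of the pairs $x,z$ and $y,z$ has rank at most $t$ in some direction. We show that $\mathrm{rank}_y(x)\le4mt$, which gives all four inequalities. We may assume $x\ne y$ and $1\le t<m$. A pair with a rank below $m$ lies in one row, or lies in one color, or joins $q$ to $p$ or to a landmark of color $b$. There are four cases.

- *None of $x,y,z$ is $q$.* Then all three share a row or a color, and the rank is below $2m$.
- *$z=q$.* Each of $x,y$ is $q$, $p$ or a landmark $(b,j')$ with $\tau(j,j')<2t$. The rank is at most $2m+2mt$.
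- *$z$ is a landmark of color $b$, and one of $x,y$ is $q$.* The other is a landmark of color $b$, and the rank is at most $m+1$.
- *$z=p$, and one of $x,y$ is $q$.* The point $p$ has rank at least $m$ for all other points of its row. So the other point is $p$ itself or a hub at position at most $t$. It gives $q$ rank $2m$, and $q$ gives it rank at most $1+m+mt$.

Apply Lemma 1. The views correspond to the landmarks, so $V\ge n/6$. The functions $d_v$ do not depend on the secrets, so the dry runs of a direct scheme are determined by the index. Testing the visited candidates gives $T\le V(Q+1)$ and $K=Vm/2$, and we finish as in Theorem 1. □

## 6. RELATED WORK AND OPEN PROBLEMS

### Related work.

The framework, the four inequalities and the request for black-box lower bounds come from [5]. Lifshits and Zhang [9] gave a deterministic structure of size $O(D^5n+Dn\log n)$ with query time $O(D^4\log n)$. The packing in Lemma 6 is in the spirit of their combinatorial nets.

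The closest work is that of Tschopp and Diggavi [13] and of Tschopp, Diggavi, Delgosha and Mohajer [14]. They store $O(n\log^2n/\log 2D)$ bits and ask $\tilde O(D^3)$ questions. Theorem 5(a) adapts their hierarchy of nearest samples, with ratio 2 between levels in place of $2D$. They also give a lower bound on the number of questions, stated in [13] as $\Omega(D\log(n/D^2)+D^2)$ for zero-error search. That bound does not concern storage. We know of no earlier lower bound on the index size that grows with $D$.

Random sampling for nearest neighbors is a standard idea; see Clarkson [2], Karger and Ruhl [7], and the rank cover trees of Houle and Nett [6]. Thinwalk is a simple combination of nested samples with the step of Arwalk. Its role here is to show that Theorem 1 is tight.

Krauthgamer and Lee [8] bound the number of distance evaluations in black-box metric search. Size lower bounds are known for navigable and proximity graphs [3, 10], where both the form of the index and the search rule are prescribed. Cell-probe bounds such as [12] charge for reading the index, which is free in our model.

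Lemma 2 is a form of the counting argument used against preprocessing by Yao [15] and by Gennaro and Trevisan [4]. Running many instances against one advice string is also a known method; see for example [1]. Our contribution to the lower bounds lies in the constructions that make these methods work under the disorder inequality.

### Next steps.

**Probing the database.** Theorems 2 and 5(b) are proved only for direct schemes. Can evaluations between database points beat them? Function inversion has been used to shrink other nearest neighbor indexes [11], and it might help here.

**Logarithmic factors.** Our bounds match up to a constant for $Q\le D^{2-\varepsilon}$. What is the exact tradeoff near and above $D^2$?

**All queries at once.** Like Arwalk, our algorithms support each fixed query with good probability. The lower bounds also apply to an index that must support every query. Can such an index achieve the same tradeoff?
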